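\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\toP}{\xrightarrow{\,p\,}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}

\title{Asymptotic Normality of Continual Density Ratio Estimation\\ by Centring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continual KLIEP (CKLIEP) follows the density ratio between the first and the
latest distribution of a data stream after the early samples have been
discarded. The main theorem of Chen, Liu, Diethe and Flach states that its
parameter estimate is asymptotically normal. We give a short proof. The
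objective, penalty included, is unchanged when the model is centred, and after
centring its gradient, Hessian and penalty are all controlled by one vector of
sample means. No expectation is differentiated and no uniform law of large
numbers is used. The covariance printed in the original theorem is correct for
the centred model, but false in general: in a two-point example it equals $16$
while the true value is $28/3$. We prove the theorem for general nonlinear
models with the correct covariance, and recover the printed formula whenever it
is true.
\end{abstract}

\section{Introduction}

When the distribution of a data stream drifts, the ratio between its initial
density $p$ and its current density $q_t$ measures the drift and supplies
weights that compensate for it. \citet{chen} estimate this ratio recursively,
multiplying the previous estimate by an estimate of $q_{t-1}/q_t$. Their method,
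CKLIEP, adds a penalty to the log-linear form \citep{tsuboi} of the
Kullback--Leibler Importance Estimation Procedure, KLIEP \citep{sugiyama}. Their
Theorem~1 asserts that the fitted parameter is asymptotically normal. Its proof
has separate lemmas for the gradient, the Hessian and the penalty, and the first
two rest on differentiating a normalisation identity under the integral sign.

Without the penalty, the objective is the Monte Carlo log-likelihood of
\citet{geyer}, and the closest earlier proofs belong to that subject.
\citet[Theorem~2.1]{mias} compare the empirical normaliser with the population
normaliser uniformly near the true parameter. \citet[Theorem~4]{riou} turn the
normaliser into an extra parameter, following \citet{barthelme}, and apply a
uniform law of large numbers. Both papers obtain the correct covariance for the
unpenalised estimator, so that formula is not new. Both need the population
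normaliser to be twice differentiable under the integral sign, and neither has a
penalty.

The present proof starts from a familiar device. To analyse a self-normalised
importance sampling average, one centres its integrand \citep{geweke};
\citet{mias} do this for the gradient. We centre the model itself, before taking
any derivative, and work only with the sample objective. The proof ends with the
classical Taylor step for estimating equations \citep[Section~5.6]{vdv}, which
we write out.

This paper contributes the following:
\begin{enumerate}[label=\emph{\roman*})]
\item a proof of the asymptotic normality of CKLIEP from the ordinary law of
large numbers, the central limit theorem, Slutsky's lemma and Taylor's theorem,
in which one calculation replaces the three lemmas;
\item a correction of the covariance in Theorem~1 and Corollary~1 of
\citet{chen}, with a counterexample showing that it is needed;
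\item an instance of the theorem that this proof covers and the three earlier
proofs do not.
\end{enumerate}

Section~\ref{sec:prelim} recalls the estimator and the original claim.
Section~\ref{sec:main} states the results, Section~\ref{sec:app} applies them to
three examples, and Section~\ref{sec:disc} discusses their scope. The proofs are
in Appendix~\ref{sec:proof}.

\section{Preliminaries}\label{sec:prelim}

We begin with the objective, and then describe the setting in which its limit
theory is stated.

\subsection{Density ratio estimation by CKLIEP}

Fix a time $t>1$. Let $X_1,\dots,X_n\sim q_{t-1}$ and $Y_1,\dots,Y_n\sim q_t$ be
mutually independent. Write $Pf$ and $Qf$ for the expectations of $f$ under
$q_{t-1}$ and $q_t$, and $P_nf$ and $Q_nf$ for its averages over the $X_i$ and
the $Y_i$.

Up to normalisation, $p/q_t$ is modelled by $e^{\psi_\beta}$ with
$\beta\in\mathbb{R}^d$. The previous fit $k=\exp\{\psi_{\beta_{t-1}}\}>0$ is
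treated as a fixed function, so $\phi_\beta=\psi_\beta-\log k$ models
$\log(q_{t-1}/q_t)$ up to a constant. Put
\[
\Phi(\beta)=Q_ne^{\phi_\beta},\qquad
\Psi(\beta)=Q_n(ke^{\phi_\beta}),\qquad
R(\beta)=\frac{\Psi(\beta)}{\Phi(\beta)\,P_nk}.
\]
The CKLIEP objective is
\begin{equation}\label{eq:obj}
\cL=\ell_r+\ell_c,\qquad
\ell_r(\beta)=P_n\phi_\beta-\log\Phi(\beta),\qquad
\ell_c(\beta)=\lambda_c\,(R(\beta)-1)^2 .
\end{equation}
Primes denote derivatives in $\beta$. The estimator $\hat\beta$ satisfies
$\cL'(\hat\beta)=0$, at least with probability tending to one.

\subsection{The problem setting}

The model is correctly specified: for some $\beta^*$,
\begin{equation}\label{eq:model}
q_{t-1}=r\,q_t,\qquad r=e^{\phi_{\beta^*}}/Z,\qquad Z=Qe^{\phi_{\beta^*}} .
\end{equation}
In particular $Q(rf)=Pf$ for every $P$-integrable $f$. Define
\[
g=\phi'_{\beta^*},\qquad h=\phi''_{\beta^*},\qquad m=Pg,\qquad
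I=\Cov_P[g],\qquad V=\Cov_Q[r(g-m)].
\]
Theorem~1 of \citet{chen} states that $\sqrt n(\hat\beta-\beta^*)$ has the
limit law $\cN(0,\nu_0^2)$, where
\begin{equation}\label{eq:printed}
\nu_0^2=I^{-1}+I^{-1}V_0I^{-1},\qquad
V_0=Z^{-2}\Cov_Q\bigl[\nabla_\beta e^{\phi_\beta}|_{\beta=\beta^*}\bigr]
=\Cov_Q[rg].
\end{equation}
We call \eqref{eq:printed} the \emph{printed formula}. The correct formula has
$V$ in place of $V_0$.

\section{Continual Density Ratio Estimation with a Centred Model}\label{sec:main}

This section shows that every model can be replaced by one with $Z=1$ and $m=0$,
and then states the limit theorem.

\subsection{The centred form of CKLIEP}

\begin{lemma}\label{lem}
For any function $c$ of $\beta$ alone, replacing $\phi_\beta(x)$ by
$\phi_\beta(x)-c(\beta)$, with $k$ fixed, changes neither $\ell_r$ nor $R$.
\end{lemma}

The choice $c(\beta)=\log Z+m^\top(\beta-\beta^*)$ gives the \emph{centred
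model}. It has the same objective, the same estimator and the same $r,h,k,I,V$
as the original model, while $Z$ becomes $1$ and $g$ becomes $g-m$. Centring is
only a step in the analysis, so $Z$ and $m$ need not be known.

\subsection{Asymptotic normality of CKLIEP}

\textbf{\emph{Notations}}: We write $\leadsto$ for weak convergence and $\toP$
for convergence in probability. The Euclidean norm is $|\cdot|$, the induced
norm of a multilinear form is $\|\cdot\|$, and $\Delta=\hat\beta-\beta^*$.

\medskip\noindent
\textbf{\emph{Assumptions}}: The map $\beta\mapsto\phi_\beta(x)$ is three times
differentiable on an open ball about $\beta^*$. The matrices $I$ and $V$ are
finite, $I$ is invertible, and $h$, $k$ and $kg$ are $P$-integrable.

\medskip
With $V_0$ in place of $V$, these are the conditions that \citet{chen} leave
implicit. The conditions on the matrices make the covariance meaningful. The
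integrability of $h$ and $k$ underlies the laws of large numbers in their
Lemmas~2 and~3. The integrability of $kg$ serves only to give
$R'(\beta^*)=O_p(1)$, which their Lemma~3 takes for granted and which may be
assumed instead.

The theorem refers to the intermediate point of a Taylor expansion. Let
\[
\varepsilon=\cL'(\hat\beta)-\cL'(\beta^*)-\cL''(\beta^*)\Delta .
\]
When $\hat\beta$ lies in the ball, apply the scalar Taylor theorem to
$s\mapsto v^\top\cL'(\beta^*+s\Delta)$, where $v$ is a unit vector with
$v^\top\varepsilon=|\varepsilon|$. This gives a point $\tilde\beta$ between
$\beta^*$ and $\hat\beta$ such that
\begin{equation}\label{eq:taylor}
|\varepsilon|\le\tfrac12\,\|\cL'''(\tilde\beta)\|\,|\Delta|^2 .
\end{equation}
Below, $\tilde\beta$ is any point with this property.

\begin{theorem}\label{thm}
Let $\lambda_c=A/\sqrt n$ for a constant $A$. If $\ell_c''(\beta^*)=o_p(1)$,
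$\hat\beta-\beta^*=o_p(1)$ and $\cL'''(\tilde\beta)=O_p(1)$, then
\[
\sqrt n(\hat\beta-\beta^*)\leadsto\cN(0,\nu^2),\qquad
\nu^2=I^{-1}+I^{-1}VI^{-1}.
\]
The matrix $\nu^2$ is the printed formula \eqref{eq:printed} evaluated in the
centred model. In particular $\nu^2=\nu_0^2$ if $m=0$.
\end{theorem}

\begin{corollary}\label{cor}
If in addition $\phi_\beta(x)=\beta^\top T(x)+C$, then $I=\Cov_P[T]$ and
\[
\nu^2=I^{-1}+I^{-1}\,P\bigl[r\,(T-PT)(T-PT)^\top\bigr]\,I^{-1}.
\]
\end{corollary}

The next statement is not used to prove the theorem. It shows that replacing
$V_0$ by $V$, in the assumptions and in the conclusion, loses no true case of
the original claim.

\begin{proposition}\label{prop}
Keep the hypotheses of Theorem~\ref{thm}, but assume that $V_0$, rather than
$V$, is finite. Then $\sqrt n(\hat\beta-\beta^*)\leadsto\cN(0,\nu_0^2)$ if and
only if $V$ is finite and equal to $V_0$.
\end{proposition}

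The discrepancy arises in Lemma~1 of \citet{chen}. The scaled gradient contains
the ratio $\sqrt n\,\Phi'/\Phi$ at $\beta^*$, and their proof replaces the
denominator by its limit. But the numerator has mean $\sqrt n\,Zm$, so Slutsky's
lemma applies only when $m=0$. Centring makes that step valid.

The proof in Appendix~\ref{sec:proof} is lighter than the earlier ones in the
following ways.
\begin{enumerate}[label=\emph{\arabic*})]
\item \citet{chen} differentiate the population normalisation once to find the
mean of the gradient. They then compute the limit of the squared score, and
differentiate again to find the Hessian. For the penalty they introduce a
further normalised ratio. All of these steps are replaced by the single limit
\eqref{eq:lln}.
\item \citet{mias} assume root-$n$ consistency, prove a uniform quadratic
expansion of the objective, and invoke a general limit theorem for maximisers.
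Here the rate is derived, and there is no population objective to compare with.
\item \citet{riou} work with $d+1$ parameters and prove uniform convergence of
the enlarged Hessian under a domination condition. Here there is no extra
parameter to eliminate, and every expectation is taken at $\beta^*$.
\end{enumerate}

\section{Applications}\label{sec:app}

We consider three examples: 1) a counterexample to the printed formula; 2) the
Gaussian shift of \citet{chen}; 3) a model whose population normaliser is
infinite away from $\beta^*$.

\subsection{A two-point distribution}

This model is taken from \citet[Example~1.5]{mias}. Let $q_{t-1}$ and $q_t$ be
Bernoulli distributions with means $1/2$ and $1/4$. Take $k=1$ and
$\phi_\beta(x)=\beta x$. Then $\beta^*=\log3$, $r(0)=2/3$, $r(1)=2$, and the
penalty vanishes identically. In terms of the sample means,
\[
\cL(\beta)=\beta\bar X-\log(1-\bar Y+\bar Ye^\beta),\qquad
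\hat\beta=\logit\bar X-\logit\bar Y,
\]
where the second formula holds whenever $\bar X,\bar Y\in(0,1)$. The estimator
is consistent. Also $|\cL'''|\le1$, because $-\cL'''$ is the third central
moment of a Bernoulli law. Thus every hypothesis holds.

Applying the delta method to the explicit estimator gives the asymptotic
variance
\[
\frac1{\frac12\cdot\frac12}+\frac1{\frac14\cdot\frac34}=\frac{28}3 .
\]
Here $I=1/4$, $V=1/3$ and $V_0=3/4$. Theorem~\ref{thm} gives
$\nu^2=4+16/3=28/3$, whereas the printed formula gives $\nu_0^2=4+12=16$.

\subsection{Tracing a Gaussian shift}

Let $q_{t-1}=\cN(0,1)$, $q_t=\cN(\mu,1)$ and $T(x)=(x,x^2)^\top$. Then
$PT=(0,1)^\top$ and $I=\operatorname{diag}(1,2)$, and $r\,q_{t-1}$ is
$e^{\mu^2}$ times the density of $\cN(-\mu,1)$. The matrix in
Corollary~\ref{cor} therefore has diagonal entries
\[
1+e^{\mu^2}(1+\mu^2)\qquad\text{and}\qquad
\tfrac12+\tfrac14e^{\mu^2}(\mu^4+4\mu^2+2).
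\]
The printed formula has the same first entry, but its second is
$\tfrac14+\tfrac14e^{\mu^2}(\mu^4+6\mu^2+3)$. The corrected variances still grow
rapidly with $|\mu|$, so the practical lesson of \citet{chen}, that consecutive
distributions should be close, is unaffected.

\subsection{Heavy-tailed data}

Let $q_{t-1}=q_t$ be Student's distribution with four degrees of freedom. Take
$k=1$ and $\phi_\beta(x)=\beta x$. Then $\ell_c=0$, $\beta^*=0$, $m=0$ and
$I=V=2$.

The third absolute moment is finite, so $\max_i|Y_i|=o_p(n^{1/3})$. Hence
$e^{\beta Y_i}/\Phi(\beta)\toP1$ uniformly in $i\le n$ and
$|\beta|\le n^{-1/3}$. Now $-\cL''$ and $-\cL'''$ are the second and third
central moments of the sample $(Y_i)$ reweighted by these factors. Uniformly on
that interval, therefore, $\cL''=-2+o_p(1)$ and $\cL'''=O_p(1)$. Since
$\cL'(0)=\bar X-\bar Y=O_p(n^{-1/2})$, the interval contains a root $\hat\beta$
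with probability tending to one. Theorem~\ref{thm} applies and gives
$\sqrt n\,\hat\beta\leadsto\cN(0,1)$.

This is a true instance of the original statement. However,
$Qe^{\phi_\beta}=\infty$ for every $\beta\ne0$. The proofs of \citet{chen},
\citet{mias} and \citet{riou} all require this function to be differentiable at
$\beta^*$, so none of them covers the example.

\section{Conclusion and discussion}\label{sec:disc}

Centring the model reduces the asymptotic normality of CKLIEP to limits of
sample means at a single parameter value. It also identifies the model in which
the printed covariance has to be evaluated. Without that correction the original
statement is false, and Proposition~\ref{prop} determines exactly when it holds.

The sign of $A$ plays no role, so the result is the same if the penalty is
subtracted in \eqref{eq:obj}. As in \citet{chen}, the previous fit is held
fixed, and consistency and the two derivative bounds are hypotheses. The cited
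Monte Carlo theorems are broader in other directions. They use uniform
conditions on second derivatives in place of a third-derivative bound, and they
allow misspecification \citep{mias} or Markov chain sampling \citep{riou}. We do
not treat those extensions.

\appendix

\section{Proof of asymptotic normality of CKLIEP}\label{sec:proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
Both $\Phi$ and $\Psi$ are multiplied by $e^{-c(\beta)}$, and $P_n\phi_\beta$
decreases by $c(\beta)$. These changes cancel in $\ell_r$ and in $R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
By Lemma~\ref{lem} we may take the model to be centred, so that
$e^{\phi_{\beta^*}}=r$ and $Pg=0$. Evaluate all functions of $\beta$ at
$\beta^*$. Differentiating the finite sums, and using the law of large numbers
with $Q(rf)=Pf$, we get
\begin{equation}\label{eq:lln}
\begin{split}
(\Phi,\ \Phi',\ \Phi'',\ \Psi,\ \Psi')
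&=Q_n\bigl[r\cdot(1,\ g,\ h+gg^\top,\ k,\ kg)\bigr]\\
&\toP\bigl(1,\ 0,\ Ph+I,\ Pk,\ P(kg)\bigr).
\end{split}
\end{equation}
Also $P_nh\toP Ph$ and $P_nk\toP Pk>0$. Hence $R\toP1$ and
$R'=R\,(\Psi'/\Psi-\Phi'/\Phi)=O_p(1)$.

The averages $P_ng$ and $Q_n(rg)$ are independent, and their summands have mean
zero and covariances $I$ and $V$. The central limit theorem and Slutsky's lemma
give
\begin{align}
\sqrt n\,\cL'&=\sqrt n\,P_ng-\frac{\sqrt n\,Q_n(rg)}{\Phi}+2A(R-1)R'
\ \leadsto\ \cN(0,I+V),\label{eq:grad}\\
\cL''&=P_nh-\frac{\Phi''}{\Phi}+\frac{\Phi'(\Phi')^\top}{\Phi^2}+\ell_c''
\ \toP\ -I.\label{eq:hess}
\end{align}

Since $\cL'(\hat\beta)=0$, we have
\begin{equation}\label{eq:lin}
I\Delta=\cL'+(\cL''+I)\Delta+\varepsilon=\cL'+o_p(1)\,|\Delta|,
\end{equation}
by \eqref{eq:hess}, \eqref{eq:taylor} and the hypotheses $\Delta=o_p(1)$ and
$\cL'''(\tilde\beta)=O_p(1)$. As $I$ is invertible, it follows that
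$|\Delta|\le2|I^{-1}\cL'|=O_p(n^{-1/2})$ with probability tending to one. Thus
\[
\sqrt n\,\Delta=I^{-1}\sqrt n\,\cL'+o_p(1)\ \leadsto\
\cN\bigl(0,\ I^{-1}(I+V)I^{-1}\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $g=T$. Since $Q[r(T-PT)]=0$,
\[
V=Q\bigl[r^2(T-PT)(T-PT)^\top\bigr]=P\bigl[r\,(T-PT)(T-PT)^\top\bigr].\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
If $V=V_0$, apply Theorem~\ref{thm}. Conversely, suppose that
$\sqrt n\,\Delta\leadsto\cN(0,\nu_0^2)$, and pass to the centred model. The
finiteness of $V$ was not used for \eqref{eq:lln}, \eqref{eq:hess},
\eqref{eq:lin} or the equality in \eqref{eq:grad}. By \eqref{eq:lin},
$\sqrt n\,\cL'=O_p(1)$, and that equality then gives
$\sqrt n\,Q_n(rg)=O_p(1)$.

We use the converse of the central limit theorem: if $\xi_i$ are i.i.d.\ real
random variables and $n^{-1/2}\sum_{i\le n}\xi_i$ is bounded in probability,
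then $\mathbb{E}\xi_1^2<\infty$ \citep[Section~10.1]{lt}. Applied to each
coordinate of $rg$, it shows that $V$ is finite. Theorem~\ref{thm} and the
uniqueness of weak limits now give $\nu^2=\nu_0^2$, that is, $V=V_0$.
\end{proof}

\end{document}
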